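# One-shot learning and the price of a single nondeterministic choice

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regular tree language can be identified with polynomially many membership queries from a positive sample that exercises every transition of its minimal deterministic automaton. We ask what happens if the sample exercises the transitions of the canonical residual automaton instead. For a sample of size $m$, exhaustive search takes fewer than $m^m$ queries. We show that for every $\varepsilon>0$ there is an alphabet over which every learner needs $m^{(1-\varepsilon)m}$ queries. This holds already for string languages of almost linear index whose canonical residual automaton is deterministic except for one binary choice. We then show what restores a polynomial bound. Suppose that the transitions are exercised on trees that define the prime residual languages exactly, and that no left-hand side has more than $d$ maximal targets. Then $O(m^{d+2})$ queries suffice, whatever the index, and $\Omega(m^d)$ are necessary. Without a bound on $d$ the number of queries is $2^{\Theta(m)}$.

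**Keywords:** Grammatical inference, membership queries, representative samples, residual tree automata, lower bounds

## 1 Introduction

A learner in Grammatical Inference has to find a finite description of an unknown language $L$. We consider *one-shot* learners, which halt with a single hypothesis that must be correct. They draw on two sources of information.

- *Membership queries (MQs):* The learner may ask whether a tree of its choice belongs to $L$.
- *A positive sample:* The learner receives a finite set $X\subseteq L$ with $m$ nodes in total. It is promised that $X$ exercises all transitions of some automaton for $L$.

This setting goes back to Pao and Carr [17]. Their learner forms the automata obtainable by merging positions of the sample and eliminates wrong ones by MQs. Angluin [1] showed that this search can be avoided if the promise refers to the minimal deterministic automaton: polynomially many MQs suffice. Besombes and Marion [5] carried her result over to deterministic finite-state tree automata (DFTA); see Kasprzik [14] for a correction.

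Regular languages have a second canonical description, the canonical *residual* automaton. It was introduced for strings by Denis et al. [11] and for trees (RFTA) by Carme et al. [7]. It is nondeterministic and can be exponentially smaller than the deterministic one. Query learners for residual automata usually rely on equivalence queries [6, 8, 15]. The exception is the algorithm RESI in [14], which is designed to obtain the canonical RFTA from MQs and a sample. However, that sample still has to exercise the minimal DFTA. Kasprzik points out that polynomial bounds for residual learners are customarily measured against the deterministic automaton, and that exponential costs can be hidden in this way.

This suggests a question that does not seem to have been asked: *How many MQs are needed if the sample exercises the residual automaton that is to be learned?*

The known negative results do not answer it. The failure of polynomial characterizability for nondeterministic and residual automata [9, 10] concerns the size of the data, whereas an MQ may be arbitrarily long. The hardness results of Angluin and Kharitonov [4] concern running time and rest on cryptographic assumptions. Angluin's exponential lower bound [1] concerns a learner that is only told the number of states.

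In a nondeterministic automaton a tree may reach several states, so the promise can be read in two ways. We call a sample *R-representative* if one accepting run per tree suffices to use all transitions. We call it *anchored* if every transition occurs in it with subtrees that define exactly the residual languages in question. Figure 1 shows our results for both readings.

| automaton | sample | number of MQs | reference |
|---|---|---|---|
| minimal DFTA | representative | polynomial in $m$ | [1, 5, 14] |
| canonical RFTA, even with one binary choice | R-representative | from $m^{(1-\varepsilon)m}$ to $m^m$ | Theorems 1, 2 |
| canonical RFTA, branching at most $d$ | anchored | from $\Omega(m^d)$ to $O(m^{d+2})$ | Theorems 3, 4 |
| canonical RFTA | anchored | $2^{\Theta(m)}$ | Theorems 3, 4 |

Figure 1: Identification from MQs and a sample of size $m$

Our main result is Theorem 2. After a single nondeterministic choice nothing remains of Angluin's improvement, and the exhaustive search of Pao and Carr is optimal down to the leading constant in the exponent. The lower bounds are unconditional and extend to randomized learners. All bounds count MQs only.

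Section 2 fixes the notation. Subsection 3.1 treats R-representative samples and Subsection 3.2 anchored ones. We discuss the results in Section 4.

## 2 Preliminaries

### 2.1 Trees

Let $\Sigma$ be a finite ranked alphabet of maximal rank $\rho$, and let $\Sigma_n$ be its symbols of rank $n$. We write $\mathbb T_\Sigma$ for the set of trees and $|t|$ for the number of nodes of $t$. A *context* $e$ is a tree with one leaf labeled by the special symbol $\Box$, and $e[\![t]\!]$ is the result of substituting $t$ for it. For $X\subseteq\mathbb T_\Sigma$, let $Subt(X)$ be the set of subtrees of members of $X$. Let $Cont(X)$ be the set of contexts $e$ with $e[\![t]\!]\in X$ for some $t$. The *size* of a finite $X$ is $m=\sum_{t\in X}|t|$. Both $Subt(X)$ and $Cont(X)$ have at most $m$ elements.

A *finite-state tree automaton* (FTA) has finitely many states, some of them accepting, and transitions $f(q_1,\dots,q_n)\to q$ with $f\in\Sigma_n$. We call $f(q_1,\dots,q_n)$ the *left-hand side* and $q$ the *target*. A *run* labels the nodes of a tree with states in accordance with the transitions. It is *accepting* if the root receives an accepting state. Let $\delta^*(t)$ be the set of states that runs assign to the root of $t$. Let $\mathcal C_q$ be the set of contexts that lead from $q$ to acceptance.

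Our lower bounds only use *constants* (rank 0) and *letters* (rank 1). There we identify contexts with strings of letters, with $\lambda$ the empty string. We write $\mathtt cx$ for the tree obtained by applying the letters of $x$ to the constant $\mathtt c$ from left to right.

### 2.2 Residual languages

The *residual language* of a tree $t$ with respect to $L$ is $t^{-1}L=\{e\mid e[\![t]\!]\in L\}$. We write $s\le_L t$ for $s^{-1}L\subseteq t^{-1}L$, and $s\equiv_L t$ for equality. The *index* $I_L$ is the number of residual languages, that is, the number of states of the minimal total DFTA. Exchanging one subtree at a time gives the following.

**Lemma 1** ([7]) *If $s_i\le_L t_i$ for all $i$, then $f(s_1,\dots,s_n)\le_L f(t_1,\dots,t_n)$.*

**Definition 1** ([7]) *A residual language is* prime *if it is not the union of the residual languages strictly contained in it. The states of the* canonical RFTA *$\mathcal R_L$ of a regular language $L$ are the primes, and those containing $\Box$ are accepting. For primes $y_i=t_i^{-1}L$ and $y$, there is a transition $f(y_1,\dots,y_n)\to y$ iff $y\subseteq f(t_1,\dots,t_n)^{-1}L$.*

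The automaton $\mathcal R_L$ recognizes $L$ and can be computed from any FTA for $L$ [7]. Every residual language is the union of the primes it contains.

**Definition 2** *The* branching *of $L$ is the largest number of inclusion-maximal targets that a left-hand side has in $\mathcal R_L$.*

The next lemma lets us recognize canonical automata. Its proof is in Appendix A.1.

**Lemma 2** *Let $\mathcal A$ be an FTA over constants and letters that recognizes $L$. Then $\mathcal A$ is isomorphic to $\mathcal R_L$ provided that*

1. *every state has at most one successor under each letter,*
2. *for every state $q$ there is a tree $t$ with $\delta^*(t)=\{q\}$,*
3. *the sets $\mathcal C_q$ are nonempty, and $\mathcal C_q\not\subseteq\mathcal C_{q'}$ whenever $q\ne q'$, and*
4. *for every constant $\mathtt c$, the inclusion $\mathcal C_q\subseteq\mathtt c^{-1}L$ implies $q\in\delta^*(\mathtt c)$.*

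### 2.3 Samples and learners

A finite set $X\subseteq L$ is *representative* [5, 14] if the runs of the minimal DFTA on $X$ use all transitions that do not involve its failure state. There are two residual counterparts.

**Definition 3** *A finite set $X\subseteq L$ is* R-representative *for $L$ if one can choose one accepting run of $\mathcal R_L$ on each tree of $X$ so that every transition is used. It is* strictly *R-representative if moreover each tree of $X$ has only one accepting run.*

In the strict case every transition is indispensable, since deleting it causes a sample tree to be rejected. The choice of one run per tree follows the notion of structural completeness in [13]. Appendix A.2 shows that no learner exists if several runs per tree may be counted.

**Definition 4** *A finite set $X\subseteq L$ is* anchored *for $L$ if*

- *every prime equals $s^{-1}L$ for some $s\in Subt(X)$, and*
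- *for every transition $f(y_1,\dots,y_n)\to y$ of $\mathcal R_L$ there is $f(s_1,\dots,s_n)\in Subt(X)$ with $s_i^{-1}L=y_i$ for all $i$.*

A learner *identifies* $L$ from $X$ if, given $\Sigma$, $X$ and a membership oracle for $L$, it halts with some FTA for $L$. Both of our lower bounds end with a standard adversary argument (cf. [3]).

**Lemma 3** *Let $\mathcal F$ be a finite family of languages, and let $L_*$ be a language such that on each tree at most one member of $\mathcal F$ disagrees with $L_*$. From a fixed sample, a deterministic learner identifies at most $\mu+1$ members of $\mathcal F$ within $\mu$ MQs. A randomized learner limited to $\mu$ MQs succeeds with probability at most $(\mu+1)/|\mathcal F|$ on some member.*

**Proof.** Answer the first $\mu$ queries according to $L_*$. These answers are correct for all but at most $\mu$ members. On the others the learner behaves identically, so it identifies at most one of them. For a randomized learner, fix the random choices and average. ■

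## 3 Two readings, two orders of growth

### 3.1 R-representative samples

#### 3.1.1 Exhaustive search

The upper bound is the method of Pao and Carr [17], applied to the search space described in [13].

**Theorem 1** *Every regular tree language can be identified from an R-representative sample of size $m\ge6$ with fewer than $m^m$ MQs.*

**Proof.** The chosen runs partition the $m$ nodes of $X$ according to their states. Since they use every transition, $L$ is determined by this partition and the set of accepting blocks. This leaves at most $m!\,2^m\le m^m$ automata. While two inequivalent ones remain, ask for a tree on which they differ and discard the wrong one. ■

#### 3.1.2 A lock and a guard

Lower bounds for MQs typically use a combination lock [16, 1], an automaton that behaves unexpectedly on one secret string. A sample that exercises an ordinary lock gives the secret away. Indeed, by [1] no deterministic lock can withstand such a sample.

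We therefore run two deterministic automata side by side. The *lock* stores about $m\log m$ secret bits in about $m$ transitions, and one string of length about $m$ traverses them all. The *guard* is small and public. It accepts whenever the answer of the lock could be informative, and it withdraws only after a string from a fixed set $K$. All strings in $K$ but one drive the lock into the same trap.

**The lock.** Fix $r\ge1$ and $\ell\ge2$. Let $k=2^\ell$, $V=\{0,1\}^\ell$, $\mathbf 0=0^\ell$ and $W=V\cup\{\bot\}$. A *key* is a tuple $g=(g_1,\dots,g_r)$ of permutations of $V$, each consisting of a single cycle. There are $((k-1)!)^r$ keys. Constants in $O(\cdot)$ may depend on $r$.

The *lock states* are the elements of $W$ and two *traps* $\dagger_0,\dagger_1$. The $r+7$ letters in
$$\Gamma=\{\mathtt a_1,\dots,\mathtt a_r,\ \mathtt t,\ \mathtt u,\ \mathtt e_0,\mathtt e_1,\ \bar{\mathtt e}_0,\bar{\mathtt e}_1,\ \#\}$$
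act on them as follows. Each letter fixes the states not mentioned.

- $\mathtt a_j$ acts on $V$ as $g_j$. Only these letters depend on the key.
- $\mathtt t$ moves the first bit of a state in $V$ to the end. It also swaps the two traps.
- $\mathtt u$ swaps $\mathbf 0$ and $\bot$.
- $\mathtt e_b$ acts on the states $b'v\in V$ with first bit $b'\neq b$. If $v=0^{\ell-1}$ the result is $\bot$. Otherwise $v$, read as a binary number, is replaced by $\lfloor v/2\rfloor$. In addition, $\mathtt e_0$ sends $\dagger_1$ to $\dagger_0$.
- $\bar{\mathtt e}_b$ maps $W$ to $W$ in a fixed way such that, for each state in $W$, the numbers of its preimages under $\mathtt e_b$ and $\bar{\mathtt e}_b$ add up to two. Such a map exists because no state has more than two preimages under $\mathtt e_b$.
- $\#$ sends $\bot$ to $\dagger_0$.

We write $q\cdot x$ for the state reached from $q$ by $x\in\Gamma^*$. The string $\mathtt e_b^\ell$ fixes the states in $V$ that begin with $b$ and sends the rest of $W$ to $\bot$. Hence
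$$\psi=\mathtt e_0^\ell\,\mathtt e_1^\ell\,\#$$
sends every lock state to $\dagger_0$. Likewise, for $v=v_1\cdots v_\ell\in V$ the string
$$\varphi(v)=\mathtt e_{v_1}^\ell\mathtt t\ \mathtt e_{v_2}^\ell\mathtt t\cdots\mathtt e_{v_\ell}^\ell\mathtt t$$
fixes $v$ and sends the rest of $W$ to $\bot$.

**The guard.** For $1\le j\le r$ let
$$K_j=\{\mathtt a_j\varphi(v)\mid v\ne\mathbf 0\}^*\,\mathtt a_j\varphi(\mathbf 0).$$
Let $K$ consist of the strings in $K_1\cdots K_r\#\ \cup\ \Gamma^*\psi$ that have no proper prefix in this union. Then $K$ is prefix-free. It contains all of $K_1\cdots K_r\#$, because in those strings $\#$ occurs only at the end. The *password* of $g$ is
$$w_g=\Big(\prod_{j=1}^r\prod_{i=1}^k\mathtt a_j\,\varphi\big(g_j^i(\mathbf 0)\big)\Big)\#.$$
It belongs to $K$, and it determines $g$.

**Lemma 4** *We have $\mathbf 0\cdot w_g=\mathbf 0$, and $\mathbf 0\cdot w=\dagger_0$ for every other $w\in K$. For every lock state $q\neq\mathbf 0$, the state $q\cdot w_g$ is a trap.*

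**Proof.** A block $\mathtt a_j\varphi(v)$ sends $g_j^{-1}(v)$ to $v$ and the rest of $W$ to $\bot$. Started in $\mathbf 0$, a string in $K_j$ therefore avoids $\bot$ iff its blocks list $g_j(\mathbf 0),g_j^2(\mathbf 0),\dots$ up to the first return to $\mathbf 0$, which takes $k$ steps. This proves the first sentence for $w\in K_1\cdots K_r\#$. The other members of $K$ end in $\psi$. Finally, the first block of $w_g$ sends $W\setminus\{\mathbf 0\}$ to $\bot$, and no letter leads out of the traps. ■

The *guard states* are the nonempty sets $J=\{x'\mid xx'\in K\}$ with $x\in\Gamma^*$. They are prefix-free, and they include $K$ and $\{\lambda\}$. From $J\ne\{\lambda\}$ a letter $\gamma\in\Gamma$ leads to $\{x'\mid\gamma x'\in J\}$. The state $\{\lambda\}$ has no transitions under $\Gamma$. Since every string ending in $\psi$ has a prefix in $K$, these successors are nonempty, and every guard state contains a prefix of $\psi$.

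There are $O(\ell^3)$ guard states. Indeed, $\Gamma^*\psi$ has a deterministic automaton with $O(\ell)$ states. For $K_1\cdots K_r\#$ there is one with $O(\ell^2)$ states, which stores $j$, the position in the current block, the current bit, and whether the block has shown a $1$.

**The automaton.** The FTA $\mathcal A_g$ consists of the lock, the guard, and one further state $\top$, which is the only accepting state. We add two letters $\mathtt y,\mathtt z$ and two constants $\mathtt c,\mathtt c'$.

- $\mathtt y$ leads to $\top$ from $\dagger_0$ and from every guard state except $\{\lambda\}$.
- $\mathtt z$ leads to $\top$ from $\{\lambda\}$.
- The constants have the transitions $\mathtt c\to K$, $\ \mathtt c'\to K$ and $\mathtt c'\to\mathbf 0$.

The only nondeterministic choice is at $\mathtt c'$. Let $L_g$ be the language of $\mathcal A_g$. For lock states $q$ and guard states $J$ we have
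$$\mathcal C_q=\{x\in\Gamma^*\mid q\cdot x=\dagger_0\}\,\mathtt y,\qquad \mathcal C_J=J\mathtt z\ \cup\ (\Gamma^*\setminus J\Gamma^*)\,\mathtt y,\qquad \mathcal C_\top=\{\lambda\}.\tag{1}$$

A canonical RFTA contains all transitions compatible with its language, so we must check that none is missing. The second trap and the letter $\mathtt z$ serve this purpose. The verification is in Appendix A.1.

**Lemma 5** *$\mathcal A_g$ is isomorphic to $\mathcal R_{L_g}$.*

**Lemma 6** *The languages $L_g$ are pairwise distinct. There is a language $L_*$ that, for every key $g$, agrees with $L_g$ on all trees not beginning with $\mathtt c'w_g$.*

**Proof.** Trees beginning with $\mathtt c$ only involve the guard. By (1), an accepted tree beginning with $\mathtt c'$ has the form $\mathtt c'x\mathtt z$ or $\mathtt c'x\mathtt y$ with $x\in\Gamma^*$.

- The tree $\mathtt c'x\mathtt z$ is accepted iff $x\in K$.
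- If $x$ has no prefix in $K$, then $\mathtt c'x\mathtt y$ is accepted.
- If $x=wx'$ with $w\in K\setminus\{w_g\}$, then by Lemma 4 the tree $\mathtt c'x\mathtt y$ is accepted iff $\dagger_0\cdot x'=\dagger_0$.

None of these acceptance conditions depends on $g$. Define $L_*$ by them, applying the last one to all $w\in K$. For $g'\ne g$ we have $\mathtt c'w_g\mathtt y\in L_{g'}\setminus L_g$. ■

**Lemma 7** *There is a set $X_0$ of size $O(\ell^6)$ with the following property. For every key $g$ there is $\tau_g\in\Gamma^*$ of length $(r+7)k+r+6$ such that $X_g=X_0\cup\{\mathtt c'\tau_g\psi\mathtt y\}$ is strictly R-representative for $L_g$.*

**Proof.** Consider the multigraph of all transitions that start and end in $W$. It has $(r+6)(k+1)+k$ edges. The letters $\mathtt a_j,\mathtt t,\mathtt u$ permute $W$, and $\#$ contributes only loops. Each pair $\mathtt e_b,\bar{\mathtt e}_b$ gives every vertex two incoming and two outgoing edges. So all in-degrees equal the out-degrees. The letters $\mathtt a_1$ and $\mathtt u$ make the graph strongly connected. Let $\tau_g$ be the label of an Euler tour starting in $\mathbf 0$.

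Let $x_1$ be the label of a closed walk from $\dagger_0$, of length $O(1)$, that uses all transitions between traps. The set $X_0$ consists of

- the tree $\mathtt c'\psi x_1\mathtt y$,
- the tree $\mathtt c'\mathtt y$, and
- for each transition leaving a guard state, a shortest accepted tree $\mathtt cx$ whose run uses it.

The last item contributes $O(\ell^3)$ trees of size $O(\ell^3)$.

The strings $\tau_g\psi$ and $\psi x_1$ lead from $\mathbf 0$ to $\dagger_0$ and have a prefix in $K$. So the two trees containing them are accepted through the lock only. Their runs use $\mathtt c'\to\mathbf 0$ and all transitions leaving lock states, including the one from $\bot$ to $\dagger_0$ at the end of $\psi$. The tree $\mathtt c'\mathtt y$ is accepted through the guard only and uses $\mathtt c'\to K$. The trees $\mathtt cx$ have one run each and cover the remaining transitions. Now apply Lemma 5. ■

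#### 3.1.3 The lower bound

The tour $\tau_g$ depends on the key. However, it carries only $O(k)$ bits, whereas the key has about $rk\log k$ bits. So many keys share one sample.

**Theorem 2** *For every $\varepsilon>0$ there is an alphabet of constants and letters such that, for all sufficiently large $m$, there are a sample $X$ of size at most $m$ and a family $\mathcal F$ of regular languages with the following properties.*

1. *$X$ is strictly R-representative for every $L\in\mathcal F$.*
2. *For every $L\in\mathcal F$, one left-hand side of $\mathcal R_L$ has two targets and all others have at most one. Moreover, $\mathcal R_L$ has one accepting state and $I_L=O(m\log^3m)$.*
3. *Every learner that identifies all members of $\mathcal F$ from $X$ asks at least $m^{(1-\varepsilon)m}$ MQs on one of them. This also holds for randomized learners with success probability at least $1/2$.*

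**Proof.** Fix an integer $R\ge10$ with $9/R<\varepsilon$, and take the alphabet of the construction with $2R$ letters $\mathtt a_j$. Given $m$, choose $k=2^\ell$ with $Rk\le m<2Rk$, and carry out the construction with $r=\lfloor m/k\rfloor-8$. Then $2\le r<2R$ and
$$rk\ \ge\ m-9k\ \ge\ (1-9/R)\,m .$$
By Lemma 7, each $X_g$ has size $(r+7)k+O(\ell^6)\le m-k+O(\ell^6)$. This is at most $m$ when $m$ is large.

There are at most $(r+7)^m$ possible strings $\tau_g$. Hence some sample $X$ equals $X_g$ for at least $((k-1)!)^r/(r+7)^m$ keys. Let $\mathcal F$ consist of their languages, which are distinct by Lemma 6. Then
$$\log|\mathcal F|\ \ge\ rk\log k-O(m)\ \ge\ (1-9/R)\,m\log m-O(m).$$

Property 1 is Lemma 7. The shape of $\mathcal R_L$ is given by Lemma 5. Each set $\delta^*(t)$ either equals $\{\top\}$ or consists of at most one lock state and at most one guard state. So $I_L=O(k\ell^3)$, which completes Property 2.

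Since $K$ is prefix-free, a tree begins with $\mathtt c'w_g$ for at most one key. By Lemma 6 we may therefore apply Lemma 3. It shows that $|\mathcal F|/2-1$ MQs are necessary, and this exceeds $m^{(1-\varepsilon)m}$ for large $m$. ■

**Remark** Structural completeness in the sense of [13] also asks that every accepting state end some chosen run. This holds here, as there is only one. Note also that the counting step uses nothing about the samples except their size. The bound therefore persists if a cooperative teacher may choose any sample of size $o(m\log m)$ for each $L_g$, even with negative examples and an agreed code. ♢

### 3.2 Anchored samples

Above, the learner cannot observe a lock state without the guard. An anchored sample gives it separate access to every state, although it is not told which subtrees provide this access.

#### 3.2.1 Candidates and claims

Fix $d\ge1$ and a nonempty sample $X$ of size $m$, and let $S=Subt(X)$.

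**Definition 5** *A regular language $M\supseteq X$ is a* candidate *if it has a* basis, *that is, a set $P\subseteq S$ with the following property. Whenever $p_1,\dots,p_n\in P$ and $f(p_1,\dots,p_n)\in Subt(M)$, there are a tree $t=f(s_1,\dots,s_n)\in S$ and a set $D\subseteq P$ with*
$$s_i\equiv_Mp_i\ \text{ for all } i,\qquad |D|\le d,\qquad t^{-1}M=\bigcup_{p\in D}p^{-1}M .$$

For each candidate we fix a basis, and for each such $f(p_1,\dots,p_n)$ we fix $t$ and $D$.

If $X$ is anchored for $L$ and $L$ has branching at most $d$, then $L$ is a candidate. Let $P$ consist of the $s\in S$ with $s^{-1}L$ prime. If $f(p_1,\dots,p_n)\in Subt(L)$, then its residual language contains a prime, so $\mathcal R_L$ has a corresponding transition. Definition 4 provides $t$, and it provides one member of $D$ for each maximal target.

**Lemma 8** *Let $M$ be a candidate with basis $P$, and let $e[\![u]\!]\in M$ with $u=f(u_1,\dots,u_n)$.*

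*(a) There is $f(s_1,\dots,s_n)\in S$ with $s_i\le_Mu_i$ for all $i$ and $e[\![f(s_1,\dots,s_n)]\!]\in M$.*

*(b) There is $p\in P$ with $p\le_Mu$ and $e[\![p]\!]\in M$.*

*Moreover, the set of candidates is finite and computable from $\Sigma$, $X$ and $d$.*

The proof is in Appendix A.1.

There may be $m^{\Omega(m)}$ candidates, so we cannot eliminate them one at a time. We measure progress by a smaller set of objects.

**Definition 6** *A* claim *is a pair $(t,D)$ with $t\in S$, $D\subseteq S$ and $|D|\le d$. It* holds *in $M$ if $t^{-1}M\subseteq\bigcup_{s\in D}s^{-1}M$.*

Claims say nothing about missing transitions, and there may be about $m^\rho$ of those. The next lemma shows that $m^2$ MQs take care of all of them. Its proof changes one position at a time, as does the treatment of simple inconsistencies in [14].

**Lemma 9** *Let $M$ and $M'$ be candidates that agree on $e[\![s]\!]$ for all $e\in Cont(X)$ and $s\in S$. If $s_1,\dots,s_n\in S$ and $f(s_1,\dots,s_n)\in Subt(M)$, then $f(s_1,\dots,s_n)\in Subt(M')$.*

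**Proof.** By Lemma 8(a) there is $f(t_1,\dots,t_n)\in S$ with $t_j\le_Ms_j$ for all $j$. Put $u_i=f(s_1,\dots,s_i,t_{i+1},\dots,t_n)$. We show by induction that $u_i\in Subt(M')$. For $i=0$ this follows from $X\subseteq M'$.

Let $u_{i-1}\in Subt(M')$. Lemma 8(a) for $M'$ yields $f(t'_1,\dots,t'_n)\in S$ with $t'_j\le_{M'}s_j$ for $j<i$ and $t'_j\le_{M'}t_j$ for $j\ge i$. Choose $e_0$ with $e_0[\![f(t'_1,\dots,t'_n)]\!]\in X$, and let
$$e=e_0[\![f(t'_1,\dots,t'_{i-1},\Box,t'_{i+1},\dots,t'_n)]\!]\in Cont(X).$$
Then $e[\![t'_i]\!]\in M'$, and so $e[\![t_i]\!]\in M'$. By agreement $e[\![t_i]\!]\in M$, and so $e[\![s_i]\!]\in M$. By agreement again $e[\![s_i]\!]\in M'$. Lemma 1 now gives $e_0[\![u_i]\!]\in M'$. ■

#### 3.2.2 MQs and an anchored sample – ANCHOR

The learner in Figure 2 maintains the set $\mathcal V$ of candidates consistent with the answers so far. The call ASK$(t)$ queries $t$, removes from $\mathcal V$ all candidates that disagree with the answer, and returns the answer.

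A tree is *settled* if all members of $\mathcal V$ agree on it. A claim $(t,D)$ is *refuted* if there is a context $e$ such that every member of $\mathcal V$ contains $e[\![t]\!]$ and none contains any $e[\![s]\!]$ with $s\in D$. A refuted claim holds in no member of $\mathcal V$, and it stays refuted.

The procedure TRACE is a nondeterministic form of Shapiro's contradiction backtracing [18], which was used for DFTA in [12]. The command `abort` ends all pending calls of TRACE and resumes the while-loop.

```
Input: A sample X, a bound d, a membership oracle.   Output: An RFTA.

 1  𝒱 := the set of all candidates;
 2  for s ∈ S and e ∈ Cont(X) do ASK(e⟦s⟧);
 3  while |𝒱| > 1 do
 4     find a context e and u = f(s_1,…,s_n) with s_1,…,s_n ∈ S such that
          e⟦u⟧ is not settled but e⟦s⟧ is settled for all s ∈ S;
 5     choose M⁺, M⁻ ∈ 𝒱 with e⟦u⟧ ∈ M⁺ \ M⁻;
 6     if ASK(e⟦u⟧) = 1 then TRACE(M⁻, e, u)
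 7     else take f(t_1,…,t_n) ∈ S from Lemma 8(a) for M⁺, e, u;
 8          for i = 1,…,n do ASK(e⟦f(s_1,…,s_i,t_{i+1},…,t_n)⟧);
 9  return the canonical RFTA of the member of 𝒱.

procedure TRACE(M, e, f(u_1,…,u_n))
10  for i = 1,…,n do
       p_i := TRACE(M, e⟦f(p_1,…,p_{i-1},□,u_{i+1},…,u_n)⟧, u_i);
11  take t = f(s_1,…,s_n) and D fixed for f(p_1,…,p_n) in M;
12  for i = 1,…,n do
       if ASK(e⟦f(s_1,…,s_i,p_{i+1},…,p_n)⟧) = 0 then abort;
13  for p ∈ D do if ASK(e⟦p⟧) = 1 then return p;
14  abort.
```

Figure 2: The algorithm ANCHOR

Two candidates may differ only on very large trees, and tracing an error through such a tree could take many MQs. Line 4 avoids this. The candidates already agree on how the large context $e$ treats every member of $S$, so an error can be located inside the small tree $u$.

**Lemma 10** *Let the target $L$ be a candidate, and let $M$ be a candidate that survives line 2. Suppose that $e[\![u]\!]$ has received the answer 1. Then TRACE$(M,e,u)$ asks at most $(d+1)|u|$ MQs and does one of the following.*

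- *It aborts after refuting a claim that holds in $M$.*
- *It returns a basis element $p\le_Mu$ such that $e[\![p]\!]$ has received the answer 1.*

**Proof.** We use induction on $u=f(u_1,\dots,u_n)$. Each call in line 10 that returns establishes the precondition of the next one. If none aborts, then $p_i\le_Mu_i$ for all $i$, and $e[\![f(p_1,\dots,p_n)]\!]$ has received the answer 1. By Lemma 9, applied to $L$ and $M$, we have $f(p_1,\dots,p_n)\in Subt(M)$. So line 11 is well defined.

If line 12 aborts at $i$, then the context $e[\![f(s_1,\dots,s_{i-1},\Box,p_{i+1},\dots,p_n)]\!]$ refutes the claim $(p_i,\{s_i\})$. Otherwise $e[\![t]\!]$ has received the answer 1. If line 14 is then reached, $e$ refutes $(t,D)$. Both claims hold in $M$. If line 13 returns $p$, then $p\le_Mt\le_Mu$ by Lemma 1.

A node of rank $n$ costs at most $n+d$ MQs, and the ranks in $u$ add up to $|u|-1$. ■

**Theorem 3** *Let $X$ be anchored for a regular tree language $L$ of branching at most $d$. Then ANCHOR returns $\mathcal R_L$ after at most*
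$$m^2+m\,\big(1+(d+1)(\rho m+1)\big)\sum_{j\le d}\binom mj$$
*MQs.*

**Proof.** The target is a candidate and never leaves $\mathcal V$. So the output is correct if the loop ends.

We first show that the search in line 4 succeeds. Among the unsettled trees, take one with the fewest nodes whose subtree is not in $S$. There is at least one such node, because $\Box\in Cont(X)$ and so all of $S$ is settled. A lowest such node yields a decomposition $e[\![f(s_1,\dots,s_n)]\!]$ with all $s_i\in S$. As $S$ is closed under subtrees, all ancestors of that node are counted as well. Hence every $e[\![s]\!]$ with $s\in S$ has fewer such nodes and is settled.

Next we show that every round refutes a claim that holds in $M^+$ or $M^-$. Both were in $\mathcal V$ when the round began, so this claim was not refuted before.

Suppose that the answer in line 6 is 1. If TRACE returned some $p$, we would have $e[\![p]\!]\in L$. This tree was settled before the round, so $e[\![p]\!]\in M^-$. With $p\le_{M^-}u$ we would get $e[\![u]\!]\in M^-$, a contradiction. Hence TRACE aborts, and Lemma 10 provides the claim.

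Suppose that the answer is 0. The tree $e[\![f(t_1,\dots,t_n)]\!]$ was settled and lies in $M^+$, so it lies in $L$. The tree $e[\![u]\!]$ does not. Hence membership changes from 1 to 0 at some step $i$ of line 8. This refutes $(t_i,\{s_i\})$, which holds in $M^+$.

There are at most $m\sum_{j\le d}\binom mj$ claims, and so at most that many rounds. Since $|u|\le\rho m+1$, each round costs at most $1+(d+1)(\rho m+1)$ MQs. Line 2 costs at most $m^2$. ■

**Complexity:** For fixed $d$ and $\rho$ the bound is $O(m^{d+2})$. The rank enters only linearly, and the index does not enter at all. For example, the strings over $\{\mathtt a,\mathtt b\}$ whose $n$-th letter from the end is $\mathtt a$ form a language of index $2^n$ (cf. [11]). It has branching at most 2 and an anchored sample of size $O(n^2)$.

If no bound on the branching is known we may take $d=m$, since there are at most $m$ primes. This gives $2^m$ times a polynomial.

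#### 3.2.3 The exponent must grow with the branching

**Theorem 4** *Let $d\ge1$ and $h\ge2$. Over two constants and two letters there is a sample of size $2dh+3$ that is anchored for $h^d-1$ languages of branching $d$, and identifying these languages from it requires $h^d-2$ MQs.*

**Proof.** The states are the pairs $(i,j)\in\mathbb Z_d\times\mathbb Z_h$, and those with $j\ne0$ are accepting. The letter $\mathtt a$ sends $(0,j)$ to $(0,j+1)$ and fixes all other states. The letter $\mathtt b$ sends $(i,j)$ to $(i+1,j)$. For a nonzero vector $v\in\mathbb Z_h^d$, add the transitions $\mathtt c\to(0,0)$ and $\mathtt c'\to(i,v_i)$ for all $i$. Call the resulting language $L_v$.

A string $x$ read from $(i,j)$ adds to the second component an amount $\sigma_i(x)$ that does not depend on $j$. The strings $\mathtt a^{n_1}\mathtt b\cdots\mathtt a^{n_d}\mathtt b$ realize every vector $\sigma(x)\in\mathbb Z_h^d$. Hence for any two distinct states some string is accepted from the first and rejected from the second. Moreover,
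$$\mathtt c'x\notin L_v\iff\sigma(x)=-v,$$
and such a string $x$ is accepted from every $(i,j)$ with $j\ne v_i$. All states are reachable from $\mathtt c$. By Lemma 2 the automaton is canonical, and its branching is $d$.

Both letters are permutations, so their transitions admit an Euler tour $\tau$ of length $2dh$ from $(0,0)$. The sample $\{\mathtt c\tau\mathtt a,\ \mathtt c'\}$ is anchored for every $L_v$.

The languages $L_v$ are distinct and agree on all trees $\mathtt cx$. Let $L_*$ agree with them there and contain all trees $\mathtt c'x$. Lemma 3 gives the bound. ■

For fixed $d$ this is $\Omega(m^d)$. For $h=2$ and growing $d$ it is $2^{\Omega(m)}$.

**Remark** Imposing both promises does not lower the exponent $d$. Keep only the vectors without zero entries, and add the trees $\mathtt c'\mathtt b^i$ for $i<d$. Choosing on $\mathtt c'\mathtt b^i$ the run that starts in $(i,v_i)$ makes the sample R-representative as well, and $(h-1)^d$ languages remain. ♢

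## 4 Discussion

For a deterministic automaton, a tree that passes through a state also defines the residual language of that state. A representative sample thus bounds the size of the target and gives the learner access to each state. Nondeterminism separates these two services. Theorems 1 and 2 show that without such access, exhaustive search is essentially the best one can do. Theorems 3 and 4 show that with it, the cost is governed by the branching.

Two sources of hidden exponentiality discussed in [14] are the gap between the depth and the size of a tree, and the gap between the sizes of the two canonical automata. Neither is at work in Theorem 2, whose targets are string languages of index $O(m\log^3m)$. In particular, measuring the learner against $I_L$ does not help. The same languages are learnable in polynomial time from MQs and equivalence queries [2]. So the two settings, which run parallel for deterministic automata, come apart once the sample refers to the residual one.

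Several questions remain. The alphabet in Theorem 2 has $O(1/\varepsilon)$ symbols, and we have not determined the best exponent for a given alphabet. Our automata have two accepting runs on some trees outside the sample, so the theorem does not cover unambiguous automata. For anchored samples a factor $m^2$ separates the two bounds. Finally, we claim no polynomial bound on the running time of ANCHOR or on the size of the trees it asks about.

## References

[1] D. Angluin. A note on the number of queries needed to identify regular languages. *Information and Control*, 51(1):76–87, 1981.

[2] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75(2):87–106, 1987.

[3] D. Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.

[4] D. Angluin and M. Kharitonov. When won't membership queries help? *Journal of Computer and System Sciences*, 50(2):336–355, 1995.

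[5] J. Besombes and J.-Y. Marion. Learning tree languages from positive examples and membership queries. *Theoretical Computer Science*, 382:183–197, 2007.

[6] B. Bollig, P. Habermehl, C. Kern, and M. Leucker. Angluin-style learning of NFA. In *Proceedings of IJCAI 2009*, 2009.

[7] J. Carme, R. Gilleron, A. Lemay, A. Terlutte, and M. Tommasi. Residual finite tree automata. In *Proceedings of DLT 2003*, volume 2710 of *LNCS*, pages 171–182. Springer, 2003. Version with proofs: arXiv:cs/0609015.

[8] K. Chubachi, D. Hendrian, R. Yoshinaka, and A. Shinohara. Query learning algorithm for residual symbolic finite automata. arXiv:1902.07417, 2019.

[9] C. de la Higuera. Characteristic sets for polynomial grammatical inference. *Machine Learning*, 27:125–138, 1997.

[10] F. Denis, A. Lemay, and A. Terlutte. Learning regular languages using RFSA. In *Proceedings of ALT 2001*, volume 2225 of *LNCS*, pages 348–363. Springer, 2001.

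[11] F. Denis, A. Lemay, and A. Terlutte. Residual finite state automata. *Fundamenta Informaticae*, 51(4):339–368, 2002.

[12] F. Drewes and J. Högberg. Learning a regular tree language from a teacher. In *Proceedings of DLT 2003*, volume 2710 of *LNCS*, pages 279–291. Springer, 2003.

[13] P. Dupont, L. Miclet, and E. Vidal. What is the search space of the regular inference? In *Proceedings of ICGI 1994*, volume 862 of *LNCS*, pages 25–37. Springer, 1994.

[14] A. Kasprzik. One-shot learning and the polynomial characterizability barrier. Technical report 12-4, University of Trier, 2012.

[15] J. Moerman and M. Sammartino. Residuality and learning for nondeterministic nominal automata. arXiv:1910.11666, 2019.

[16] E. F. Moore. Gedanken-experiments on sequential machines. In *Automata Studies*, pages 129–153. Princeton University Press, 1956.

[17] T.-W. Pao and J. W. Carr III. A solution of the syntactical induction-inference problem for regular languages. *Computer Languages*, 3(1):53–64, 1978.

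[18] E. Y. Shapiro. *Algorithmic Program Debugging*. MIT Press, 1983.

## A Appendix

### A.1 Proofs

**Proof of Lemma 2.** For every tree $t$ we have $t^{-1}L=\bigcup_{q\in\delta^*(t)}\mathcal C_q$. By Condition 2 each $\mathcal C_q$ is a residual language, so every prime equals some $\mathcal C_q$. By Condition 3, $\mathcal C_q$ is nonempty and strictly contains no nonempty residual language, so it is prime. Thus $q\mapsto\mathcal C_q$ is a bijection onto the states of $\mathcal R_L$, and it preserves acceptance.

Let $\delta^*(t)=\{q\}$ and let $\gamma$ be a letter. If $q$ has no successor under $\gamma$, then $(t\gamma)^{-1}L$ is empty. Otherwise it equals $\mathcal C_{q'}$ for the unique successor $q'$, and by Condition 3 it contains no other prime. So the transitions for letters coincide. Those for constants coincide by Condition 4. ■

**Proof of Lemma 5.** We check the conditions of Lemma 2, using equation (1). Condition 1 holds by construction.

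*Condition 2.* Every guard state is the only state of some tree $\mathtt cx$, and $\top$ is the only state of $\mathtt c\mathtt y$. By Lemma 4, $\delta^*(\mathtt c'w_g)$ consists of $\mathbf 0$ and $\{\lambda\}$. Hence $\delta^*(\mathtt c'w_g\mathtt t)=\{\mathbf 0\}$. All lock states are reachable from $\mathbf 0$.

*Condition 3.* Every $\mathcal C_q$ for a lock state $q$ contains $\psi\mathtt y$. No $\mathcal C_J$ for a guard state $J$ does, because $J$ contains a prefix of $\psi$. Every $\mathcal C_J$ contains a string ending in $\mathtt z$, and no $\mathcal C_q$ does. Only $\mathcal C_\top=\{\lambda\}$ contains $\lambda$. So all these sets are nonempty, and it remains to compare states of the same kind.

Let $\mathcal C_J\subseteq\mathcal C_{J'}$. The strings ending in $\mathtt z$ show that $J\subseteq J'$. A string $x\in J'\setminus J$ would have no prefix in $J$, since $J'$ is prefix-free. Then $x\mathtt y\in\mathcal C_J\setminus\mathcal C_{J'}$. So $J=J'$.

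Let $q\ne q'$ be lock states. The letters $\mathtt a_1,\mathtt u,\mathtt t$ permute the lock states.

- If $q$ is a trap, some $x\in\{\lambda,\mathtt t\}$ sends $q$ to $\dagger_0$ and $q'$ elsewhere. So $x\mathtt y\in\mathcal C_q\setminus\mathcal C_{q'}$.
- If $q\in W$, some string over $\mathtt a_1,\mathtt u$ sends $q$ to $\bot$. Appending $\mathtt t$ if necessary, we obtain $x$ with $q\cdot x=\bot$ and $q'\cdot x\notin\{\bot,\dagger_0\}$. Then $x\#\mathtt y\in\mathcal C_q\setminus\mathcal C_{q'}$.

*Condition 4.* For $\mathtt c$ this follows from Condition 3. For $\mathtt c'$, let $U=\mathcal C_{\mathbf 0}\cup\mathcal C_K$. Since $\lambda\notin U$, we have $\mathcal C_\top\not\subseteq U$.

Let $q\ne\mathbf 0$ be a lock state. By Lemma 4 there is $x\in\{\lambda,\mathtt t\}$ with $q\cdot w_gx=\dagger_0$, so $w_gx\mathtt y\in\mathcal C_q$. This string is not in $\mathcal C_K$ because $w_g\in K$. It is not in $\mathcal C_{\mathbf 0}$ because $\mathbf 0\cdot w_gx=\mathbf 0$. So $\mathcal C_q\not\subseteq U$.

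Finally, let $\mathcal C_J\subseteq U$. The strings ending in $\mathtt z$ show that $J\subseteq K$. Suppose that $x\in K\setminus J$. As $K$ is prefix-free, both $x\mathtt y$ and $x\mathtt t\mathtt y$ lie in $\mathcal C_J$, and neither lies in $\mathcal C_K$. At most one of them lies in $\mathcal C_{\mathbf 0}$, since $\mathtt t$ swaps the traps. This contradiction shows that $J=K$. ■

**Proof of Lemma 8.** We prove (a) and (b) together by induction on $u$. Apply (b) to $u_1,\dots,u_n$ in turn, each time in the context formed by the rest of the current tree. This yields $p_i\in P$ with $p_i\le_Mu_i$ and $e[\![f(p_1,\dots,p_n)]\!]\in M$. Take $t$ and $D$ from Definition 5. By Lemma 1, $e[\![t]\!]\in M$, so $t$ satisfies (a). Some $p\in D$ has $e[\![p]\!]\in M$, and $p\le_Mt\le_Mu$. This proves (b).

Now consider the FTA with state set $P$, accepting states $P\cap M$, and transitions $f(p_1,\dots,p_n)\to p$ for all $p$ in the associated set $D$. By Lemma 1 and induction, $p\in\delta^*(u)$ implies $p\le_Mu$. So this FTA accepts only members of $M$. The element $p$ constructed for (b) lies in $\delta^*(u)$, and taking $e=\Box$ shows that it accepts all of them.

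Thus every candidate has an FTA with at most $m$ states. There are finitely many such automata over $\Sigma$. For each of them, Definition 5 amounts to finitely many membership, emptiness and equivalence tests on regular tree languages, which are decidable. ■

### A.2 Why only one run per tree is counted

Suppose we only require that every transition of $\mathcal R_L$ occur in *some* accepting run on a sample tree. Then no learner succeeds, whatever the number of MQs.

For odd $N\ge7$, take the states $\mathbb Z_N$, a letter $\mathtt a$ that adds 1, and the accepting set $F=\{1,3,\dots,N-2\}$. Add the transition $\mathtt c\to0$, and add $\mathtt c'\to i$ for all $i$ in $I=\{i\mid i-1\notin F\}$. Call the language $L_N$.

Since $|F|$ is coprime to $N$, the translates of $F$ are distinct. Having equal size, they are pairwise incomparable. It follows that $\mathtt c'\mathtt a^j$ is rejected iff $j\equiv-1\pmod N$. Every state outside $I$ accepts such a string $\mathtt a^j$. So the automaton is canonical by Lemma 2.

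Every state can be reached from $I$ in at most one step and leads to $F$ in at most two. Hence
$$X=\{\mathtt c\mathtt a\}\cup\{\mathtt c'\mathtt a^j\mid 0\le j\le4\}$$
meets the weakened requirement for every $L_N$. It also meets it for $L_\infty=\mathtt c\mathtt a(\mathtt a\mathtt a)^*\cup\mathtt c'\mathtt a^*$, whose canonical RFTA has two states.

The languages $L_N$ and $L_\infty$ are different but agree on all trees with fewer than $N$ nodes. A learner that identifies $L_\infty$ from $X$ asks finitely many MQs, and so it fails on $L_N$ for all large $N$.
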